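# Logistic-map key matrices with least singular value of optimal order exist exactly beyond the Feigenbaum point

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider the $m\times m$ key matrix filled by $m^2$ consecutive points of an orbit of the logistic map $x\mapsto\mu x(1-x)$, and we ask how large the choice of the seed can make its least singular value. We show that the answer changes at the Feigenbaum parameter $\mu_\infty=3.5699\ldots$. For every fixed $\mu\in(\mu_\infty,4]$, including the periodic windows, and all large $m$, there are $e^{cm^2}$ well-separated key matrices whose least singular value has the largest possible order $\sqrt m$. For every fixed $\mu\le\mu_\infty$, the least singular value is bounded by a negative power of $m$, uniformly in the seed. The constants depend on $\mu$ and are not explicit. As an application, an image multiplied by one of the good keys is recovered by a preconditioned, unregularized forward–backward iteration, with a linear rate independent of $m$ and with noise amplification of optimal order.

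**MSC:** 15A18; 15B34; 37E05; 47H10; 65F35

**Keywords:** Logistic map; Least singular value; Approximately Hadamard matrix; Feigenbaum point; Kashin representation; Forward–backward method

## 1 Introduction

Let $0<\mu\le4$ and let $f(x)=\mu x(1-x)$ be the logistic map. A seed $x\in[0,1]$ determines an orbit and, for each $m\in\mathbb N$, a key matrix:

$$x_1=x,\qquad x_{n+1}=f(x_n),\qquad A_m(x)=\big(x_{i+(j-1)m}\big)_{i,j=1}^m. \tag{1.1}$$

Tianchai [1] used (1.1), with $\mu=3.57$, to encrypt an image $H\in\mathbb R^{m\times m}$ by entrywise multiplication, and recovered $H$ by a forward–backward splitting algorithm with errors (FBSA_Err). That paper leaves open how to recover $H$ when the ordinary matrix product is used, that is, from

$$L^\dagger=AH+\varepsilon,\qquad A=A_m(x). \tag{1.2}$$

Whatever algorithm is applied to (1.2), the noise $\varepsilon$ can be amplified by the reciprocal of the least singular value $s_{\min}(A)$. Since the sender chooses the seed, the relevant quantity is

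$$\sigma_m(\mu)=\max_{x\in[0,1]}s_{\min}\big(A_m(x)\big).$$

Every column has norm at most $\sqrt m$, so $\sigma_m(\mu)\le\sqrt m$. We ask for which $\mu$ this order is attained.

Earlier work on matrices built from orbits concerns typical seeds. Yu et al. [2] studied restricted isometries obtained from subsampled logistic sequences. Adhikari and Lemm [3] proved a local law and bulk universality for matrices generated by the doubling map. Behaving like a random matrix is not enough for our question, because a square matrix with i.i.d. centered subgaussian entries typically has $s_{\min}=O(m^{-1/2})$ [4].

The closest results concern approximately Hadamard matrices. Dong and Rudelson [5] proved that for every $m$ there is a matrix $B\in\{\pm1\}^{m\times m}$ with

$$c\sqrt m\le s_{\min}(B)\le\|B\|\le C\sqrt m.$$

Steinerberger [6] showed that $B$ can be circulant, and Alexeev et al. [7] showed that its condition number can tend to one. These constructions start from quadratic residues, flat Littlewood polynomials, or Hadamard matrices, and they prescribe the entries freely. In (1.1), the first entry determines all the others. Prescribing the left–right itinerary of the seed does not remove the difficulty: each entry depends nonlinearly on the later symbols, and for $\mu$ near $3.57$ few of the symbols are free.

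We prove that, as $m\to\infty$,

$$\sigma_m(\mu)\asymp\sqrt m\quad\text{if }\mu>\mu_\infty,\qquad\quad \sigma_m(\mu)=O(m^{-a})\quad\text{if }\mu\le\mu_\infty,$$

where $\mu_\infty=3.5699\ldots$ is the Feigenbaum parameter, and $a>0$ and the implied constants depend on $\mu$. The first case includes $\mu=3.57$. It also includes the parameters beyond $\mu_\infty$ with an attracting cycle. These are open and dense in $(\mu_\infty,4]$ [8, 9], and for them the late columns of a typical key nearly repeat.

The existence proof has two parts. First, we show that every sequence in a cube of fixed width is the exact mean of a random orbit with subgaussian fluctuations. Second, we show that this property suffices to build a matrix with $s_{\min}\ge c\sqrt m$ in a bounded number of steps. The second part uses Kashin's idea of random almost Euclidean subspaces [10] and the truncation scheme of Lyubarskii and Vershynin [11]. Randomized rounding also appears in [7], where the matrix being rounded is already close to a sign matrix. Here the rounding noise may be much larger than the prescribed displacement of the mean.

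Section 2 contains the known results that we use, and Sect. 3 contains the main theorem and its proof. In Sect. 4, we return to problem (1.2) and to sign matrices.

## 2 Preliminaries

Let $\|\cdot\|$ denote the Euclidean norm of a vector or the operator norm of a matrix, and let $s_{\min}(B)=\min_{\|u\|=1}\|Bu\|$. Matrices form a Euclidean space under the Frobenius norm $\|\cdot\|_F$. The letters $c,C$ denote positive constants that do not depend on $m$ and may change from line to line. A random vector or matrix $N$ is called *$K$-subgaussian* if

$$\mathbb E\,e^{\langle v,N\rangle}\le e^{K^2\langle v,v\rangle/2}\quad\text{for all }v.$$

In that case, $\mathbb P(\langle v,N\rangle\ge t)\le e^{-t^2/2K^2}$ for unit $v$ and $t\ge0$.

Recall the period-doubling construction, which starts with $I_0=[0,1]$. At level $j$ we have a closed interval $I_j$ centered at $\frac12$. The map $F=f^{2^j}$ sends $I_j$ into itself, fixes one of its endpoints, and has no critical point in $I_j$ other than $\frac12$. The intervals $f^r(I_j)$, $0\le r<2^j$, have disjoint interiors, and we write $\delta_j$ for the largest of their lengths.

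When discussing $F$, we conjugate by $x\mapsto1-x$ if necessary, so that $F$ increases on the left half of $I_j$. If $F(\frac12)>\frac12$, let $q$ be the fixed point of $F$ in the right half and let $J=[1-q,q]$. Then $F(J)=[q,F(\frac12)]$ and $F^2(J)=[F^2(\frac12),q]$. There are three cases:

- (a) $F(\frac12)\le\frac12$, and the construction stops;
- (b) $F(\frac12)>\frac12$ and $F^2(\frac12)\ge1-q$, and it continues with $I_{j+1}=J$;
- (c) $F(\frac12)>\frac12$ and $F^2(\frac12)<1-q$, and it stops.

**Lemma 2.1** ([12], [13, Chaps. II and VI])

(i) *The construction stops in case* (c) *if and only if $f$ has positive topological entropy, which holds if and only if $\mu>\mu_\infty$.*

(ii) *If the construction never stops, then $\delta_j\le C2^{-\nu j}$ for some $\nu>0$.*

Part (ii) follows from the bounded geometry of the Feigenbaum attractor. This is usually stated for the orbit of $[F^2(\frac12),F(\frac12)]$, an interval that contains one half of $I_{j+1}$.

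**Lemma 2.2** ([14, Sects. 4.2 and 4.4]) *The unit sphere of $\mathbb R^k$ has an $\epsilon$-net with at most $(1+2/\epsilon)^k$ points. If a random $p\times k$ matrix $N$ satisfies $\mathbb P(u^TNv\ge t)\le e^{-t^2/2K^2}$ for all unit $u,v$ and all $t\ge0$, then $\|N\|\le CK\sqrt{p+k}$ with probability at least $0.99$.*

**Lemma 2.3** ([15]) *Let $\varphi$ be a function of finitely many independent random variables that changes by at most $c_t$ when the $t$th variable is changed. Then $\mathbb E\,e^{\varphi-\mathbb E\varphi}\le\exp(\sum_tc_t^2/8)$.*

**Lemma 2.4** ([16, Corollary 2.4]) *Let $S$ be a vector of independent fair signs, and let $T$ be a linear map into $\mathbb R^d$ with $TT^*=I$. Then $\mathbb P(\|TS-y\|<\frac12\sqrt d)\le2e^{-cd}$ for every $y\in\mathbb R^d$.*

**Lemma 2.5** ([17, Chap. 5]) *Let $O$ be Haar distributed on $SO(k)$, $k\ge3$, and let $\varphi$ be $R$-Lipschitzian for $\|\cdot\|_F$. Then $\mathbb P(\varphi(O)-\mathbb E\varphi(O)\ge t)\le e^{-ckt^2/R^2}$ for $t\ge0$.*

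The constants in Lemmas 2.2, 2.4, and 2.5 are absolute.

## 3 Main result

**Theorem 3.1**

(i) *Let $\mu_\infty<\mu\le4$. There are $c,C>0$, integers $\ell\le m_0$, and an $\ell$-periodic sequence $\{\bar x_n\}\subset[0,1]$, all depending only on $\mu$, with the following property. Put $\bar A=(\bar x_{i+(j-1)m})_{i,j=1}^m$. For every $m\ge m_0$, there are at least $e^{cm^2}$ seeds $x$ such that*

$$s_{\min}\big(A_m(x)\big)\ge c\sqrt m\quad\text{and}\quad\big\|A_m(x)-\bar A\big\|\le C\sqrt m, \tag{3.1}$$

*and whose key matrices are pairwise at Frobenius distance at least $cm$. In particular, all but at most $\ell$ singular values of each of these matrices lie in $[c\sqrt m,C\sqrt m]$.*

(ii) *Let $0<\mu\le\mu_\infty$. There are $a,C>0$, depending only on $\mu$, such that $\sigma_m(\mu)\le Cm^{-a}$ for all $m$.*

For part (i), we need a family of orbits and four lemmas. Let $\mu>\mu_\infty$, and take $F=f^{2^j}$, $q$, and $J$ from case (c). The map $F^2$ increases on $[\frac12,q]$ and has an analytic inverse $\gamma:J\to(\frac12,q]$. Put

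$$\ell=2^{j+2},\qquad g_+(y)=\gamma\big(1-\gamma(y)\big),\qquad g_-(y)=1-g_+(y).$$

These are inverse branches of $f^\ell$ that map $J$ onto disjoint compact intervals in the interior of $J$. Undoing the conjugation, if one was made, preserves these properties and the relation $g_-=1-g_+$. Let $Y$ be the convex hull of the two images.

All critical values of $f^\ell$ are real. Hence $g_\pm$ extend holomorphically to the simply connected domain $\Omega=(\mathbb C\setminus\mathbb R)\cup\operatorname{int}J$, which they map into proper subsets of itself. By the Schwarz–Pick lemma, they contract the hyperbolic metric of $\Omega$, uniformly on $Y$. So there is $\theta\in(0,1)$ such that every composition of $s$ of these maps has derivative of modulus at most $C\theta^{s\ell}$ on $Y$.

Each $\omega\in\{+,-\}^{\mathbb Z}$ therefore defines a two-sided orbit by

$$x_{t\ell}(\omega)=\lim_{s\to\infty}g_{\omega_t}\circ\cdots\circ g_{\omega_{t+s}}(\tfrac12),\qquad x_{n+1}(\omega)=f\big(x_n(\omega)\big).$$

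Since $f\circ g_+=f\circ g_-$, the point $x_n(\omega)$ depends only on the $\omega_t$ with $t\ell\ge n$. Moreover,

$$|x_n(\omega)-x_n(\omega')|\le C\theta^k\quad\text{if }\omega_t=\omega'_t\text{ whenever }n\le t\ell<n+k. \tag{3.2}$$

Let the $\omega_t$ be independent fair signs, and put $\bar x_n=\mathbb E\,x_n(\omega)$. This sequence is $\ell$-periodic. For a word $w\in\{+,-\}^b$ and $t\in\mathbb Z$, define

$$d_{t,w}(n)=\mathbb E\big[x_n(\omega)\mid(\omega_t,\dots,\omega_{t+b-1})=w\big]-\bar x_n.$$

By stationarity and (3.2),

$$d_{t,w}(n)=d_{0,w}(n-t\ell),\qquad|d_{t,w}(n)|\le C_b\,\theta^{|n-t\ell|},\qquad\sum_{w\in\{+,-\}^b}d_{t,w}=0. \tag{3.3}$$

The first lemma takes the place of the positivity of a spectral density, which is a hypothesis in [3].

**Lemma 3.2** *There are $b\in\mathbb N$ and $c_0>0$ such that every finitely supported real sequence $v$ satisfies*

$$\sum_{t\in\mathbb Z}\ \sum_{w\in\{+,-\}^b}\langle v,d_{t,w}\rangle^2\ge2c_0\|v\|^2.$$

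*Proof* We begin with the following claim.

> If a bounded complex sequence $v$ satisfies $\sum_nv_nd_{0,w}(n)=0$ for all finite words $w$, then $v_{-k}=0$ for $0\le k<\ell$.

For $k\ge0$, write $k=s\ell-r$ with $0\le r<\ell$. Then $x_{-k}=h(x_0)$, where $h=f^r\circ g_{\omega_{-s}}\circ\cdots\circ g_{\omega_{-1}}$. The map $h$ is an inverse branch of $f^k$ on $\Omega$, so it is univalent. It is real on $Y$, and $|h'(\frac12)|\le C\theta^k$. Let $\bar h_k$ be the average of $h$ over $\omega_{-s},\dots,\omega_{-1}$. For $k<\ell$, the map $h$ does not depend on the signs, so $\bar h_k$ is itself an inverse branch.

The map $\zeta\mapsto y=\frac12+|J|\zeta/(1+\zeta^2)$ sends the unit disk conformally onto $\Omega$. Koebe's growth theorem gives

$$\big|h(y)-h(\tfrac12)\big|\le C\theta^k(1-|\zeta|)^{-2}. \tag{3.4}$$

Thus

$$\Psi(y)=\sum_{k\ge0}v_{-k}\big(\bar h_k(y)-\bar h_k(1-y)\big)$$

is holomorphic on $\Omega$.

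Reversing $\omega_0$ replaces $x_0$ by $1-x_0$ and leaves $x_n$ unchanged for $n>0$. If $w'$ is $w$ with its first sign reversed, it follows that

$$0=\sum_nv_n\big(d_{0,w}(n)-d_{0,w'}(n)\big)=\mathbb E\big[\Psi(x_0)\mid(\omega_0,\omega_1,\dots)\text{ begins with }w\big].$$

Letting the length of $w$ grow, we obtain $\Psi(x_0(\omega))=0$ for all $\omega$. These points form an infinite subset of the compact set $Y\subset\Omega$, so $\Psi\equiv0$.

Now take $y=\frac12+iR$ with $R\to\infty$. Since $1-y$ is the complex conjugate of $y$, we have

$$\sum_{k\ge0}v_{-k}\operatorname{Im}\bar h_k(y)=0. \tag{3.5}$$

At this point $y$, we have $(1-|\zeta|)^{-1}\le CR$. Also, $|f(z)|\ge|z|^2$ for $|z|\ge2$, so that $|h(y)|\le\max\{2,|y|^{2^{-k}}\}$. Together with (3.4), this gives

$$|\operatorname{Im}\bar h_k(y)|\le C\min\big\{R^{2^{-k}},\ \theta^kR^2\big\}\quad\text{for all }k\ge0. \tag{3.6}$$

Suppose that the least $k\ge0$ with $v_{-k}\ne0$ is smaller than $\ell$. From $f^k(\bar h_k(y))=y$ we get $\bar h_k(y)^{2^k}\sim iR/\lambda$, where $\lambda\in\mathbb R\setminus\{0\}$ is the leading coefficient of $f^k$. No $2^k$th root of $\pm i$ is real. Hence the $k$th term of (3.5) has modulus at least $cR^{2^{-k}}$ for large $R$. By (3.6), the sum of all later terms is $O(R^{2^{-k-1}}\log R)$. This contradicts (3.5), and the claim follows.

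Next, for $|\zeta|=1$ and $z=(z_0,\dots,z_{\ell-1})\in\mathbb C^\ell$, put

$$\Phi_w(\zeta,z)=\sum_{s\in\mathbb Z}\sum_{r=0}^{\ell-1}z_r\zeta^s\,d_{0,w}(s\ell-r).$$

Let $\mathcal Z_b$ be the set of pairs $(\zeta,z)$ with $\|z\|=1$ at which $\Phi_w$ vanishes for all $w$ of length $b$. These sets are compact, and they decrease because $d_{0,w}=\frac12(d_{0,w+}+d_{0,w-})$. The claim, applied to $v_{s\ell-r}=z_r\zeta^s$, shows that their intersection is empty. Thus some $\mathcal Z_b$ is empty. For this $b$, compactness gives $c_0>0$ with $\sum_w|\Phi_w(\zeta,z)|^2\ge2c_0\|z\|^2$.

Finally, for finitely supported $v$, put $\hat v_r(\zeta)=\sum_sv_{s\ell-r}\zeta^{-s}$. By (3.3),

$$\sum_t\langle v,d_{t,w}\rangle\zeta^{-t}=\Phi_w\big(\zeta,\hat v(\zeta)\big),$$

and the lemma follows from Parseval's identity. □

**Lemma 3.3** *There are $\tau,K>0$, depending only on $\mu$, with the following property. For every $n_*\in\mathbb N$ and $u\in[-\tau,\tau]^{n_*}$, there is a random sign sequence $\tilde\omega$ such that*

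$$\big(x_n(\tilde\omega)-\bar x_n-u_n\big)_{n=1}^{n_*}$$

*has mean zero and is $K$-subgaussian.*

*Proof* Take $b$ from Lemma 3.2, and restrict all sequences to $1\le n\le n_*$. No constant below depends on $n_*$. Choose a finite set $\mathcal T\subset\mathbb Z$ such that

$$\Sigma=\sum_{t\in\mathcal T}\ \sum_{w\in\{+,-\}^b}d_{t,w}d_{t,w}^T\succeq c_0I.$$

By (3.3), $|\Sigma_{nn'}|\le C\theta^{|n-n'|/2}$.

We first bound $\Sigma^{-1}$ in the maximum norm, by the weighting argument of Combes and Thomas [18]. Fix an index $n'$ and let $\Delta=\operatorname{diag}(e^{-\epsilon|n-n'|})$. For a small fixed $\epsilon>0$, the Schur test gives

$$\|\Delta\Sigma\Delta^{-1}-\Sigma\|\le C\sum_{k\in\mathbb Z}\theta^{|k|/2}\big(e^{\epsilon|k|}-1\big)\le c_0/2.$$

Hence $\frac{c_0}2|z_{n'}|\le\frac{c_0}2\|\Delta z\|\le\|\Delta\Sigma z\|\le C\|\Sigma z\|_\infty$ for every $z$. That is,

$$\|\Sigma^{-1}y\|_\infty\le C\|y\|_\infty\quad\text{for all }y. \tag{3.7}$$

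Now let $p_{t,w}\ge0$ with $\sum_wp_{t,w}\le1$. Independently of one another and of the fair signs $\omega$, mark each $t\in\mathcal T$ with the word $w$ with probability $p_{t,w}$, and leave it unmarked otherwise. Going through the marked $t$ in increasing order, overwrite the signs in positions $t,\dots,t+b-1$ by the mark. Call the result $\tilde\omega$. Changing the sign $\omega_t$ and the mark at $t$ affects only these $b$ positions. By (3.2),

$$\text{such a change moves }x_n(\tilde\omega)\text{ by at most }C\theta^{|n-t\ell|}. \tag{3.8}$$

Consequently, $\sum_nv_nx_n(\tilde\omega)$ has bounded differences $c_t=C\sum_n|v_n|\theta^{|n-t\ell|}$, and $\sum_tc_t^2\le C\|v\|^2$. By (3.2), it is a uniform limit of functions of finitely many variables with the same bounds. Lemma 2.3 shows that $x(\tilde\omega)-\mathbb E\,x(\tilde\omega)$ is $K$-subgaussian, with $K$ independent of $p$.

It remains to choose $p$. The mean $\mathcal E(p)=\mathbb E\,x(\tilde\omega)$ is affine in $(p_{t,w})_w$ for each fixed $t$. It satisfies $\mathcal E(0)=\bar x$ and $\partial\mathcal E/\partial p_{t,w}(0)=d_{t,w}$. For $t\ne t'$, the derivative $\partial^2\mathcal E_n/\partial p_{t,w}\partial p_{t',w'}$ is the expectation of a second difference. By (3.8), its modulus is at most $C\min\{\theta^{|n-t\ell|},\theta^{|n-t'\ell|}\}$, and the sum of these bounds over $t,t'$ is at most $C$. Taylor's formula yields

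$$\Big\|\mathcal E(p)-\bar x-\sum_{t,w}p_{t,w}d_{t,w}\Big\|_\infty\le C\|p\|_\infty^2. \tag{3.9}$$

For $y\in[-2\tau,2\tau]^{n_*}$, set

$$p_{t,w}(y)=\langle\Sigma^{-1}y,d_{t,w}\rangle+\max_{w'}\big|\langle\Sigma^{-1}y,d_{t,w'}\rangle\big|.$$

By (3.3) and (3.7), we have $0\le p_{t,w}(y)\le C\tau$ and $\sum_{t,w}p_{t,w}(y)d_{t,w}=y$. For small $\tau$, these are admissible probabilities, and (3.9) gives

$$\mathcal E\big(p(y)\big)=\bar x+y+e(y),\qquad\|e(y)\|_\infty\le C\tau^2\le\tau,$$

with $e$ continuous. By Brouwer's theorem, the map $y\mapsto u-e(y)$ has a fixed point $y$ in $[-2\tau,2\tau]^{n_*}$. For this point, $\mathcal E(p(y))=\bar x+u$. □

The next two lemmas do not involve dynamics. For $\varkappa,\eta\in(0,1)$, we call a subspace $E\subset\mathbb R^m$ *$(\varkappa,\eta)$-spread* if $\|v_{\mathcal I}\|\le\eta\|v\|$ for all $v\in E$ and all sets $\mathcal I$ of at most $\varkappa m$ coordinates. Here $v_{\mathcal I}$ agrees with $v$ on $\mathcal I$ and vanishes elsewhere.

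**Lemma 3.4** *Let $E\subset\mathbb R^m$ be $(\varkappa,\eta)$-spread, of dimension $k\ge3$, and put $\rho_0=(1-\eta)\sqrt{\varkappa/2}$. There are an $m\times k$ matrix $U$ whose columns form an orthonormal basis of $E$, and a matrix $Z\in[-1,1]^{m\times k}$, such that*

$$U^TZ=\rho_0\sqrt m\,I\quad\text{and}\quad\|Z\|\le Cm/\sqrt k.$$

*Proof* We use a fixed-point form of the truncation scheme in [11]. Let $R=\sqrt{\varkappa m/2}$, and let $\chi$ truncate each coordinate to $[-1,1]$. Put $\Theta(v)=P_E(v-\chi(v))$, where $P_E$ is the orthogonal projection onto $E$.

If $\|v\|,\|v'\|\le R$, then $(v-\chi(v))-(v'-\chi(v'))$ has norm at most $\|v-v'\|$ and has at most $2R^2=\varkappa m$ nonzero coordinates. By duality, the spread condition gives $\|P_Ey\|\le\eta\|y\|$ for vectors $y$ with such a support. Thus $\Theta$ is an odd $\eta$-contraction on the ball of radius $R$ in $E$.

For $u\in E$ with $\|u\|\le(1-\eta)R=\rho_0\sqrt m$, Banach's principle gives a unique solution $v(u)$ of $v=u+\Theta(v)$ in this ball. The map $z(u)=\chi(v(u))$ is odd and $(1-\eta)^{-1}$-Lipschitzian, and $P_Ez(u)=u$.

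Fix a matrix $U_0$ whose columns form an orthonormal basis of $E$, and let $U=U_0O$ with $O$ Haar distributed on $SO(k)$. Let $Z$ have the columns $z(\rho_0\sqrt m\,Ue_j)$. Then $U^TZ=\rho_0\sqrt m\,I$. Since $z$ is odd and each $Ue_j$ is uniform on the unit sphere of $E$, we have $\mathbb EZ=0$. Moreover, $O\mapsto Z$ is $R$-Lipschitzian for the Frobenius norms. By Lemmas 2.5 and 2.2, $\|Z\|\le CR\sqrt{m/k}\le Cm/\sqrt k$ for some $O$. □

**Lemma 3.5** *Let $\bar A\in\mathbb R^{m\times m}$ be $\ell$-periodic in each index, and let $\mathcal M\subset\mathbb R^{m\times m}$. Assume that for every $Z\in[-1,1]^{m\times m}$ there is a random $M\in\mathcal M$ such that $M-\bar A-\tau Z$ is $K$-subgaussian. Then, for $m\ge m_0$, there are a partition of the columns into at most $C$ consecutive groups and at least $e^{cm^2}$ matrices $B$, pairwise at Frobenius distance at least $cm$, such that:*

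(i) *on each group of columns, $B$ agrees with some member of $\mathcal M$;*

(ii) *$s_{\min}(B)\ge c\sqrt m$ and $\|B-\bar A\|\le C\sqrt m$.*

*The constants $c,C,m_0$ depend only on $\tau,K,\ell$.*

*Proof* Write $\bar A_s$ for the part of $\bar A$ in the $s$th group. We apply the assumption to one group at a time, by padding $Z$ with zero columns. Throughout, $m$ is large.

*Step 1. The first group.* Let this group consist of the first $k_0=\lfloor\alpha m\rfloor$ columns, with $\alpha\le\frac12$ to be chosen. Let $S$ be an $m\times k_0$ matrix of independent fair signs. Applying the assumption conditionally on $S$, we obtain a random block

$$B_0=\bar A_0+G,\qquad G=\tau S+N,$$

where $N$ is conditionally $K$-subgaussian. Then $G$ is $\sqrt{\tau^2+K^2}$-subgaussian. With probability at least $0.99$,

$$\|G\|\le C_1\sqrt m, \tag{3.10}$$

where $C_1$ does not depend on $\alpha$.

Let $T:\mathbb R^{m\times k_0}\to\mathbb R^d$ be linear with $TT^*=I$, and let $y\in\mathbb R^d$. By Lemma 2.4, the vector $u=\tau TS-y$ has norm at least $\frac\tau2\sqrt d$, except with probability $2e^{-cd}$. Also, $\|u+TN\|\ge\|u\|+\langle u/\|u\|,TN\rangle$, and the last term is conditionally $K$-subgaussian. Therefore,

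$$\mathbb P\Big(\|TG-y\|<\frac\tau4\sqrt d\Big)\le3e^{-c_1d}, \tag{3.11}$$

where $c_1$ depends only on $\tau$ and $K$.

Let the rows of $Q$ form an orthonormal basis of the orthogonal complement of the $\ell$-periodic vectors in $\mathbb R^m$, and define $Q'$ in the same way for $\mathbb R^{k_0}$. Then $QB_0=QG$ and $Q'B_0^T=Q'G^T$.

Apply (3.11) to $TG=QGv$, with $d=m-\ell$, for $v$ in a $\tau/(16C_1)$-net of the unit sphere of $\mathbb R^{k_0}$. Fix $\alpha$ so small that the net has at most $e^{c_1m/2}$ points. With probability tending to one, $\|QGv\|\ge\tau\sqrt m/8$ on the net. Together with (3.10), this implies

$$s_{\min}(B_0)\ge\tau\sqrt m/16. \tag{3.12}$$

Next, apply (3.11) to $TG=Q'G^Tv$, with $d=k_0-\ell\ge\alpha m/4$. The unit vectors of $\mathbb R^m$ with at most $\varkappa m$ nonzero coordinates have a $\tau\sqrt\alpha/(16C_1)$-net of size at most $(C/\varkappa)^{\varkappa m}$. Fix $\varkappa$ so small that this is at most $e^{c_1\alpha m/8}$. As before, (3.10) and an event of probability tending to one imply that

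$$\|Q'G^Tv\|\ge\frac{\tau\sqrt{\alpha m}}{16}\|v\|$$

for all $v$ with at most $\varkappa m$ nonzero coordinates. If now $v\in\ker B_0^T$ and $|\mathcal I|\le\varkappa m$, then $Q'G^Tv=0$, and so

$$\frac{\tau\sqrt\alpha}{16}\|v_{\mathcal I}\|\le C_1\|v-v_{\mathcal I}\|.$$

Hence, for a constant $\eta<1$,

$$\ker B_0^T\text{ is }(\varkappa,\eta)\text{-spread}. \tag{3.13}$$

Properties (3.10), (3.12), and (3.13) hold together with probability at least $\frac12$. By (3.11) with $T=I$, every open Frobenius ball of radius $\frac\tau4\sqrt{mk_0}$ contains $B_0$ with probability at most $3e^{-c_1mk_0}$. A maximal $\frac\tau4\sqrt{mk_0}$-separated family of blocks with the three properties therefore has at least $e^{c_1mk_0}/6$ members. It suffices to complete each of them to a matrix $B$, so we fix one.

*Step 2. The remaining groups.* Divide the other columns into consecutive groups of sizes between $\delta m/3$ and $\delta m$, with $\delta\le\frac12$ to be chosen. There are at most $3/\delta$ of them.

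Consider the $s$th group, of size $k$. Let $W_s$ be the $k_0\times k$ matrix that assigns to each column $j$ of this group the average of the columns $j'\le k_0$ with $j'\equiv j\pmod\ell$. Then

$$\bar A_0W_s=\bar A_s,\qquad\|W_s\|_F^2\le\frac{k}{\lfloor k_0/\ell\rfloor}\le\frac{Ck}m.$$

We choose the blocks $B_s$ in turn, and put

$$B_s'=B_s-B_0W_s,\qquad D_0=B_0,\qquad D_s=[D_{s-1},B_s'].$$

Since $D_{s-1}$ has at most $m-k$ columns, $\ker D_{s-1}^T$ contains a $k$-dimensional subspace $E$. This subspace is spread by (3.13). Take $U$ and $Z$ from Lemma 3.4. The assumption gives a random block $B_s=\bar A_s+\tau Z+N$, where $N$, and hence $U^TN$, is $K$-subgaussian. By Lemma 2.2, we can fix an outcome with $\|N\|\le C\sqrt m$ and $\|U^TN\|\le C\sqrt k$. Then

$$B_s'=\tau Z+N-GW_s,\qquad\big\|U^TB_s'-\tau\rho_0\sqrt m\,I\big\|\le C_2\sqrt k.$$

Neither $C_2$ nor $\rho_0$ depends on $\delta$ or $s$. Fix $\delta$ with $C_2\sqrt\delta\le\tau\rho_0/2$. Since $\delta m/3\le k\le\delta m$, we obtain

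$$s_{\min}(U^TB_s')\ge\tfrac12\tau\rho_0\sqrt m,\qquad\|B_s'\|+\|B_s-\bar A_s\|\le C\sqrt m. \tag{3.14}$$

Let $r=\|D_{s-1}u+B_s'v\|$. Multiplying by $U^T$, which annihilates $D_{s-1}$, we get $\|v\|\le Cr/\sqrt m$ from (3.14). It follows that $\|D_{s-1}u\|\le r+\|B_s'\|\|v\|\le Cr$. Hence

$$s_{\min}(D_s)\ge c\min\big\{s_{\min}(D_{s-1}),\sqrt m\big\}.$$

The number of steps is bounded, so by (3.12) the final square matrix $D$ satisfies $s_{\min}(D)\ge c\sqrt m$. With $B=[B_0,B_1,\dots]$ and $W=[W_1,W_2,\dots]$, we have

$$B^{-1}=\begin{pmatrix}I&-W\\0&I\end{pmatrix}D^{-1},\qquad\|W\|\le C.$$

Thus $s_{\min}(B)\ge c\sqrt m$. The bound on $\|B-\bar A\|$ follows from (3.10) and (3.14). □

*Proof of Theorem 3.1* (i) The matrix $\bar A$ is $\ell$-periodic in each index. By Lemma 3.3 with $n_*=m^2$, Lemma 3.5 applies to

$$\mathcal M=\big\{A_m(x_1(\omega)):\omega\in\{+,-\}^{\mathbb Z}\big\}.$$

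Let $B$ be one of the resulting matrices. Its $s$th group of columns occupies an interval of times $n$, and there it agrees with an orbit $x(\omega^{(s)})$.

We join these pieces into one orbit. Put $\omega_t=\omega^{(s)}_t$ when $t\ell$ lies in the $s$th time interval, and choose the other signs arbitrarily. If $n$ lies in the $s$th interval, at distance $k$ from its right end, then (3.2) gives $|x_n(\omega)-x_n(\omega^{(s)})|\le C\theta^k$. The number of intervals is bounded, and so

$$\big\|A_m(x_1(\omega))-B\big\|_F\le C.$$

For large $m$, this proves (3.1) and the separation, after the constants are adjusted. The last assertion of (i) holds because $\operatorname{rank}\bar A\le\ell$.

(ii) By Lemma 2.1, case (c) does not occur. Fix a seed and a level $k$ for which $I_k$ is defined, and put $P=2^k$. We divide the orbit into stages, starting with $n_0=1$. Given $n_j<\infty$ with $x_{n_j}\in I_j$, put $z_t=x_{n_j+t2^j}$. Let $T$ be the first $t\ge0$ with $z_t\in I_{j+1}$, where $T=\infty$ if there is no such $t$ or if $I_{j+1}$ is undefined. Set $n_{j+1}=n_j+T2^j$.

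The points $z_t$, $1\le t<T$, lie in the half of $I_j$ on which $F=f^{2^j}$ increases. In case (a), this holds because $F\le\frac12$. In case (b), it holds because $F<q$ on $I_j\setminus I_{j+1}$ and $z_t\notin[1-q,q]$. Hence these points form a monotone sequence, and so do their images under $f^r$ for each $r<2^j$.

Let $j\le k$ and $d=2^{k-j}$. In the sum $\sum_{0\le t<T}|f^r(z_{t+d})-f^r(z_t)|$, the terms with $t\ge1$ and $t+d<T$ total at most $d\,|f^r(I_j)|$, by monotonicity. There are at most $d+1$ other terms, each at most $|f^r(I_j)|$. Since $\sum_r|f^r(I_j)|\le1$, we obtain

$$\sum_{n_j\le n<n_{j+1}}|x_{n+P}-x_n|\le2d+1\le3\cdot2^{k-j}.$$

For $n\ge n_k$, both $x_n$ and $x_{n+P}$ lie in $f^r(I_k)$, where $r\equiv n-n_k\pmod P$. Also, $\sum_r|f^r(I_k)|^2\le\delta_k$. Therefore,

$$\sum_{n=1}^{m^2}|x_{n+P}-x_n|^2\le6P+\Big(\frac{m^2}P+1\Big)\delta_k. \tag{3.15}$$

If the construction stops at level $k$, then the stages $j\le k$ cover the whole orbit, and the last term can be omitted.

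For $P\le m/2$ and $A=A_m(x)$, the left side of (3.15) is at least

$$\sum_{i=1}^{m-P}\big\|A^T(e_{i+P}-e_i)\big\|^2\ge m\,s_{\min}(A)^2.$$

If the construction stops, we conclude that $\sigma_m(\mu)^2\le C/m$. Otherwise, Lemma 2.1(ii) gives

$$\sigma_m(\mu)^2\le6P/m+CmP^{-1-\nu}.$$

Taking for $P$ a power of two of order $m^{2/(2+\nu)}$, we obtain $\sigma_m(\mu)^2\le Cm^{-\nu/(2+\nu)}$. Small $m$ are covered by enlarging $C$. □

*Remark 3.6* For $\mu>\mu_\infty$, the bound $\sigma_m(\mu)\ge c\sqrt m$ extends to all $m\ge1$. Indeed, $x_n$ is a polynomial of degree $2^{n-1}$ in $x$, so the terms in the expansion of $\det A_m(x)$ have distinct degrees, and $\sigma_m(\mu)>0$.

The seeds in Theorem 3.1(i) can be taken to have $2m^2$ binary digits. Since $|f'|\le4$, moving $x$ by at most $4^{-m^2}$ moves $A_m(x)$ by less than $1$ in Frobenius norm.

*Remark 3.7* The constants in Theorem 3.1(i) are not explicit, because Lemma 3.2 uses compactness. The theorem covers the parameter $\mu=3.57$ of [1], but it gives no numerical bound for the size $m=256$ or the seed $0.25$ used there. It makes no claim about cryptographic security.

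## 4 Applications

### 4.1 Image recovery under matrix-product encryption

Let $L^\dagger$ be as in (1.2). As in [1], suppose that it is blended with known carrier images $C_i$ into $M=\rho L^\dagger+\sum_i\beta_iC_i$, where the weights are known and $\rho>0$.

Let $\mu>\mu_\infty$, and let $\Pi$ be the orthogonal projection onto the column space of $\bar A$. Define

$$V=I-\Pi+m^{-1/2}\Pi\quad\text{and}\quad\Lambda=VA.$$

The preconditioner $V$ differs from $I$ by a matrix of rank at most $\ell$, and it does not depend on the seed.

We consider the split convex minimization problem with the linear operator $X\mapsto\Lambda X$, no regularizers, and

$$F_1(X)=\|\Lambda X-VL^\dagger\|_F^2,\qquad F_2(Y)=\Big\|\rho Y-V\Big(M-\sum_i\beta_iC_i\Big)\Big\|_F^2.$$

In FBSA_Err, omit the inertial and viscosity terms, and take the step sizes $\gamma_n=\lambda_n=1/(2\|\Lambda\|^2)$ and $\eta_n=1/(2\rho^2)$. With computational errors $\xi_n$ and $\varepsilon_n$, the algorithm becomes

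$$\begin{cases}Y_n=X_n+\dfrac1{2\|\Lambda\|^2}\Lambda^T\big(VL^\dagger+\xi_n-\Lambda X_n\big),\\[2mm]X_{n+1}=Y_n-\dfrac1{\|\Lambda\|^2}\Lambda^T\big(\Lambda Y_n-VL^\dagger\big)+\varepsilon_n.\end{cases} \tag{4.1}$$

**Theorem 4.1**

(i) *Let $\mu>\mu_\infty$ and $m\ge m_0$, let $A=A_m(x)$ satisfy* (3.1), *and put $X^*=A^{-1}L^\dagger$. There are $\vartheta<1$ and $C$, depending only on $\mu$, such that* (4.1) *satisfies*

$$\|X_{n+1}-X^*\|_F\le\vartheta\|X_n-X^*\|_F+\|\varepsilon_n\|_F+Cm^{-1/2}\|\xi_n\|_F,$$

*and $\|X^*-H\|_F\le Cm^{-1/2}\|\varepsilon\|_F$.*

(ii) *For every $\mu\in(0,4]$, every key $A=A_m(x)$, and every recovery map $\mathcal D$, there are $H\in[0,1]^{m\times m}$ and $\varepsilon$ such that*

$$\|\varepsilon\|_F\le\tfrac12\sigma_m(\mu)\quad\text{and}\quad\|\mathcal D(AH+\varepsilon)-H\|_F\ge\tfrac12.$$

*Thus the factor $m^{-1/2}$ in the last bound of* (i) *has optimal order. For $\mu\le\mu_\infty$, every key and every method amplify some noise by a factor of at least $cm^a$.*

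*Proof* (i) Write $\bar A=E\Gamma E^T$, where $E$ is the $m\times\ell$ indicator matrix of the residue classes modulo $\ell$, and the $\ell\times\ell$ matrix $\Gamma$ depends only on $\mu$ and $m\bmod\ell$. Since $s_{\min}(E)^2=\lfloor m/\ell\rfloor$, the nonzero singular values of $\bar A$ lie in $[cm,m]$. By (3.1),

$$\|\Lambda\|\le m^{-1/2}\|\bar A\|+\|A-\bar A\|\le C\sqrt m.$$

Let $u\in\mathbb R^m$ and $r=\|\Lambda^Tu\|=\|A^TVu\|$. Again by (3.1),

$$r\ge c\sqrt m\,\|Vu\|\ge c\sqrt m\,\|(I-\Pi)u\|$$

and

$$c\sqrt m\,\|\Pi u\|\le\|\bar A^TVu\|\le r+C\sqrt m\,\|Vu\|\le Cr.$$

Hence $s_{\min}(\Lambda)\ge c\sqrt m$. The linear part of the first line of (4.1) has norm at most $1$. That of the second line has norm $1-s_{\min}(\Lambda)^2/\|\Lambda\|^2\le\vartheta<1$. Since $\Lambda X^*=VL^\dagger$, the recursion follows. Finally, $X^*-H=A^{-1}\varepsilon$.

(ii) Let $u$ be a unit vector with $\|Au\|=s_{\min}(A)$, and put

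$$H_\pm=\tfrac12\mathbf 1\mathbf 1^T\pm\tfrac12ue_1^T,\qquad\varepsilon_\pm=\mp\tfrac12Aue_1^T.$$

The two pairs produce the same $L^\dagger$, and $\|H_+-H_-\|_F=1$. So $\mathcal D$ errs by at least $\frac12$ on one of them. □

### 4.2 Approximately Hadamard matrices

Lemma 3.5 also applies to $\mathcal M=\{\pm1\}^{m\times m}$, with $\bar A=0$ and $\tau=K=\ell=1$, by taking independent signs with means $Z_{ij}$. Every matrix assembled from groups of columns of such matrices is again a sign matrix. For large $m$, the existence theorem of Dong and Rudelson [5] is therefore a special case of Lemma 3.5, obtained without number theory, Hadamard matrices, or flat polynomials.

**Open problem** In Theorem 3.1(i), the seed depends on $m$. For $\mu>\mu_\infty$, is there one seed $x$ with $s_{\min}(A_m(x))\ge c\sqrt m$ for all $m$?

## 5 Conclusion

We have determined the parameters for which the logistic key matrix can have a least singular value of order $\sqrt m$. For fixed $\mu$ and large $m$, the results are as follows:

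1. If $\mu>\mu_\infty$, this order is attained by $e^{cm^2}$ well-separated keys, whether or not typical orbits are chaotic.
2. If $\mu\le\mu_\infty$, the least singular value is $O(m^{-a})$ for every seed.
3. For the keys constructed in the first case, the unregularized matrix-product problem of [1] is solved by iteration (4.1), with a linear rate independent of the image size and with noise amplification of optimal order.
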